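# A SHORT PROOF OF DIMENSION-INDEPENDENT ESTIMATION RATES FOR INFINITE-DIMENSIONAL DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion models with ReLU score networks were recently shown to learn a distribution on a Hilbert space at a polynomial Wasserstein rate, provided that its density ratio to a Gaussian measure is $\gamma$-smooth. We give a short proof of this theorem, with the same assumptions, losses, form of score model and sampler. The explicit network constructions of the original proof are replaced by one lemma on smooth functions of two variables, whose hypothesis we verify with the heat equation. The statistical argument needs no truncation of the data or the noise. The proof also improves the complexity constant $\kappa$ in the rate: for mixed smoothness, $\kappa=9$ can be replaced by any $\kappa>5$.

## 1 INTRODUCTION

Diffusion models (Song et al., 2021) are applied to data of very high dimension and can be formulated on Hilbert spaces (Pidstrigach et al., 2024). Anonymous (2026, Theorem 5.1) proved that, under coordinate-dependent smoothness, their estimation error decays polynomially in the sample size even in infinite dimensions. The proof takes about fifty pages, much of it spent building special-purpose networks. This suggests a question:

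*How much of that construction does the theorem need?*

**(Approximation error analysis)** Oko et al. (2023) approximate a score by expanding the density in a basis, diffusing each basis function, and dividing the gradient by the density. Anonymous (2026) combines this plan with the frequency truncation of Okumoto & Suzuki (2022), and we keep that outline. In fixed dimension, Stéphanovitch et al. (2025) shortened the analysis by proving regularity first and then applying a general approximation theorem; see also Liu et al. (2026) and Gao & Jiao (2026). We apply their principle to one coordinate at a time. Taking the order of smoothness to be logarithmic in the accuracy is a familiar device for analytic functions (E & Wang, 2018).

**(Estimation error analysis)** Fast rates for denoising score matching rest on a variance bound for loss differences (Yakovlev & Puchkin, 2025; Stéphanovitch et al., 2025). We obtain it by the Cauchy–Schwarz argument also used in Anonymous (2026), and finish with a classical exponential-moment bound (cf. Barron, 1991). The passage from score error to Wasserstein error is that of Anonymous (2026), and we reprove it.

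The simplifications are as follows.

- **One lemma supplies every subnetwork.** Diffused basis factors, their derivatives, products, quotients and the coordinates of the linear score are all smooth functions of two variables. We need no truncated integrals, nested Taylor expansions, gluing of inner and outer domains, or separate networks for time coefficients.
- **One inequality controls the truncation error.** Bessel's inequality bounds the error in the density ratio and in all its partial derivatives at once, with no dimension factor.
- **The oracle inequality needs no localization.** We compare the estimator with another clipped network instead of the unbounded true score. All losses are then bounded.

No result of Anonymous (2026) is assumed. Besides textbook facts, we use time reversal, Girsanov's theorem, and the approximation theorem of Schmidt-Hieber (2020) on the unit square.

## 2 PRELIMINARIES

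Throughout, the sample size $n$ is sufficiently large. Implicit constants depend only on the fixed parameters of the assumptions and the estimator. The notation $\tilde O$ hides powers of $\log n$, and $\|z\|_A^2=z^\top Az$.

### 2.1 Diffusion Models on a Hilbert Space

Identify the Hilbert space $H$ with $\ell^2$. Let $C=\operatorname{diag}(c_i)$, $C_0=\operatorname{diag}(c_{0,i})$ and $\mu=\mathcal N(0,C_0)$.

**Assumption 2.1.** *The data law $P_0$ has a density $\rho_0$ with respect to $\mu$. For some $0<r_0<1$ and $K\ge1$,*
$$0<c_i,c_{0,i}\le1,\qquad c_i,c_{0,i}\asymp i^{-2/r_0},\qquad K^{-1}\le c_{0,i}/c_i\le K.$$
*The noise schedule $\beta$ is smooth, $0<\underline\beta\le\beta_t\le\overline\beta$, and all its derivatives are bounded by $1$.*

Put $m_t=\exp(-\int_0^t\beta)$, $\sigma_t^2=1-m_t^2$ and $C_t=m_t^2C_0+\sigma_t^2C=\operatorname{diag}(c_{t,i})$. The model generates only the first $D=d_{\rm out}\le n$ coordinates. In finite-dimensional formulas, covariances are restricted to these coordinates.

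Let $X_0\in\mathbb R^D$ be the first $D$ coordinates of $\mathbf X\sim P_0$. At time $t$, the forward process $dX_t=-\beta_tX_t\,dt+\sqrt{2\beta_tC}\,dB_t$ has the form
$$X_t=m_tX_0+\sigma_tC^{1/2}Z,\qquad Z\sim\mathcal N(0,I_D)\text{ independent of }X_0.$$
Write $\tilde P_t$ for its law, $\tilde p_t$ for its Lebesgue density, and $\tilde\rho_t$ for its density with respect to $\mu_t=\mathcal N(0,C_t)$ on $\mathbb R^D$. The true score is
$$s^*(x,t)=2C\nabla\log\tilde p_t(x)=\frac{2C\nabla\tilde\rho_t(x)}{\tilde\rho_t(x)}-2CC_t^{-1}x.\tag{1}$$

### 2.2 Neural Networks and the Score Model

A ReLU network has *budgets* $(L,W,S,B)$ if it has $L$ affine layers, width at most $W$, and at most $S$ nonzero parameters, each bounded by $B\ge1$. The class $\mathcal S$ consists of the maps
$$f(x,t)=\operatorname{clip}\big(f_{\rm grad}(x_1,\dots,x_{d_{\max}},t)\big)+\operatorname{clip}\big(f_{\rm lin}(x,t)\big),$$
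where each branch is a network with its own budgets. The gradient branch has $d_{\max}\le D$ outputs, padded with zeros, and its $i$th output is clipped at $\pm R_{\rm grad}\sqrt{c_i}\,i^{-1/2-\delta_0}$, with $\delta_0$ from Assumption 3.2. The linear branch has $D$ outputs, clipped at $\pm R_{\rm lin}\sqrt{c_i\log(en)}$.

### 2.3 Score Matching and the Generator

Set $\underline T=n^{-2}$, $\overline T=L_T\log n$ and $R_n=K_{\rm proj}\sqrt{\log n}$. The constants $R_{\rm grad},R_{\rm lin},L_T,K_{\rm proj}$ are fixed and sufficiently large. In losses and risks, $t$ is independent and uniform on $[\underline T,\overline T]$. Since $\sigma_t^{-2}\lesssim1+1/t$,
$$\mathbb E\,\sigma_t^{-2}\lesssim1.\tag{2}$$

The denoising target is $\xi=2C\nabla\log\tilde p_t(X_t\mid X_0)=-2\sigma_t^{-1}C^{1/2}Z$. For $A=I$ (**Option 1**) or $A=C^{-1}$ (**Option 2**), define
$$\ell_f(x_0)=\mathbb E\big[\|f(X_t,t)-\xi\|_A^2\mid X_0=x_0\big],\qquad \mathcal R_A(f)=\mathbb E\|f(X_t,t)-s^*(X_t,t)\|_A^2.$$
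Differentiating the Gaussian kernel gives $\mathbb E[\xi\mid X_t,t]=s^*(X_t,t)$. Hence, as in Vincent (2011),
$$\mathbb E[\ell_f(X_0)-\ell_g(X_0)]=\mathcal R_A(f)-\mathcal R_A(g).\tag{3}$$

The estimator $\hat s$ is a measurable minimizer over $\mathcal S$ of $\mathbb P_n\ell_f$, the average of $\ell_f$ over $n$ independent observations. The generator runs
$$\hat Y_0\sim\mathcal N(0,C),\qquad d\hat Y_u=\beta_{\overline T-u}\big(\hat Y_u+\hat s(\hat Y_u,\overline T-u)\big)du+\sqrt{2\beta_{\overline T-u}C}\,dB_u\tag{4}$$
until time $\overline T-\underline T$. Let $\hat Q$ be the terminal law. Projecting onto the ball of radius $R_n$ and padding with zeros gives the law $\hat Q^{\rm proj}$ on $H$.

## 3 $\gamma$-SMOOTH DENSITY RATIOS

Let $\Phi$ be the standard normal distribution function. For finitely supported integer sequences $l$, the functions
$$\psi_l(x)=\prod_{i:\,l_i\ne0}\sqrt2\cos\big(2\pi l_i\Phi(x_i/\sqrt{c_{0,i}})+\pi/4\big)$$
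form an orthonormal basis of $L^2(\mu)$. Indeed, they are a real Fourier basis in the independent uniform variables $\Phi(x_i/\sqrt{c_{0,i}})$. For finitely supported sequences $s$ of nonnegative integers, put
$$J(s)=\{l:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\text{ for all }i\},\qquad \delta_s=\sum_{l\in J(s)}\langle\rho_0,\psi_l\rangle\psi_l.$$

Let $0<a_1\le a_2\le\cdots$ satisfy $a_i\asymp i^\eta$ for some $\eta>0$. We consider two cases.

- **Mixed smoothness:** $\gamma(s)=\sum_ia_is_i$ and $a^\dagger=a_1$.
- **Anisotropic smoothness:** $\gamma(s)=\max_ia_is_i$ and $a^\dagger=(\sum_ia_i^{-1})^{-1}$.

**Assumption 3.1** (Smoothness). *For some $p,q\ge1$, the sequence $(2^{\gamma(s)}\|\delta_s\|_{L^p(\mu)})_s$ has $\ell^q$ norm at most $R_\rho$. Moreover, $v:=(1/p-1/2)_+<a^\dagger$.*

In particular $a^\dagger>0$, which forces $\eta>1$ in the anisotropic case.

**Assumption 3.2** (Regularity). *We have $|\rho_0-1|\le1/2$ and $\|\partial_i\rho_0\|_\infty\lesssim i^{-1/2-\delta_0}/\sqrt{c_{0,i}}$ for some constant $\delta_0>0$.*

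These are the assumptions of Anonymous (2026), without the Lipschitz condition on $C\nabla\rho_0$, which we do not need. Smoothness enters only through the next lemma. Write $\omega(s)=2^{\gamma(s)/a^\dagger}$ and $F_N=\sum_{\omega(s)<N}\delta_s$, and let $G_N$ be the number of basis functions in this sum.

**Lemma 3.3** (Truncation). *For fixed $0<\theta<2(a^\dagger-v)$ and all $N\ge2$,*
$$\|\rho_0-F_N\|_{L^2(\mu)}^2\lesssim N^{-2(a^\dagger-v)+\theta},\qquad G_N\lesssim N^{1+\theta}.$$
*Each retained index $l$ has at most $\log_2N$ nonzero entries. They satisfy $|l_i|\le N^{a^\dagger/a_1}\le N$ and lie in the first $d_{\max}:=\#\{i:a_i<a^\dagger\log_2N\}\lesssim(\log N)^{1/\eta}$ coordinates.*

The proof is in Appendix A.1.

## 4 APPROXIMATION OF THE SCORE

Fix any $\kappa$ with
$$\kappa>\kappa_0:=1+\frac{4a^\dagger}{a_1},\qquad\text{and put}\qquad \nu=\frac{2(a^\dagger-v)}{2(a^\dagger-v)+\kappa}.$$

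**Theorem 4.1** (Approximation error). *Under Assumptions 2.1, 3.1 and 3.2, there is $d_{\max}=\tilde O(1)$ with the following property. For $d_{\max}\le D\le n$, one can choose budgets satisfying*
$$W_{\rm grad},S_{\rm grad}=\tilde O(n^{1-\nu}),\qquad W_{\rm lin},S_{\rm lin}=\tilde O(D),\qquad L,\log B=\tilde O(1)\text{ in both branches},$$
*such that some $f^\circ\in\mathcal S$ has $\mathcal R_I(f^\circ)\le\mathcal R_{C^{-1}}(f^\circ)\lesssim n^{-\nu}$. The budgets depend on $\rho_0$ only through the constants in the assumptions.*

**Proof Sketch.** We replace $\rho_0$ by $F_N$. After diffusion, each basis function is a product of factors depending only on $(x_i,t)$. Each factor solves the heat equation after a smooth change of variables, so one time derivative costs as much as two space derivatives. A factor of frequency $l$ therefore varies on scales no smaller than about $l^{-2}$, and a network of size $\tilde O(l^4)$ approximates it. There are about $N$ products, with frequencies up to $N^{a^\dagger/a_1}$, which explains $\kappa_0$. Appendix B gives the full proof.

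## 5 ESTIMATION ERROR BOUND

Let $\mathbb E_n$ denote expectation over the sample.

**Theorem 5.1.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold, and fix $\kappa>1+4a^\dagger/a_1$. With the budgets of Theorem 4.1 and the dimension $D$ in (11) below,*
$$\mathbb E_n\big[\mathcal W_1^2(P_0,\hat Q^{\rm proj})\big]=\begin{cases}\tilde O\Big(n^{-\min\left\{\frac{2-r_0}{4-r_0}\frac{2(a^\dagger-v)}{2(a^\dagger-v)+\kappa},\ \frac{2-r_0}{4}\right\}}\Big)&\text{for Option 1},\\[2mm] \tilde O\Big(n^{-\min\left\{\frac{(2-r_0)(a^\dagger-v)}{2(a^\dagger-v)+\kappa},\ \frac{2-r_0}{2+r_0}\right\}}\Big)&\text{for Option 2}.\end{cases}$$

Theorem 5.1 of Anonymous (2026) gives these rates with $\kappa=9$ for mixed smoothness and $\kappa=\log_23+8a^\dagger/a_1$ for anisotropic smoothness. There too, the budgets and dimensions are tuned in the proof. Both values exceed $\kappa_0$, so that theorem follows. Taking a smaller $\kappa$ improves the exponent whenever the first term of the minimum is strictly the smaller one.

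**Proof Sketch.** We combine Theorem 4.1 with the next two statements and optimize $D$. Appendix C gives the full proofs.

**Lemma 5.2** (Wasserstein error). *For every realization of the sample,*
$$\mathcal W_1^2(P_0,\hat Q^{\rm proj})\lesssim D^{1-2/r_0}+\frac{\log n}{n}+(\log n)^2\,\mathcal R_{C^{-1}}(\hat s).$$

**Proposition 5.3** (Oracle inequality). *For arbitrary budgets, let $\mathcal E$ be the sum of $SL\log(nLWB)$ over the two branches. For either option,*
$$\mathbb E_n\mathcal R_A(\hat s)\le3\inf_{g\in\mathcal S}\mathcal R_A(g)+O\Big(\frac{\operatorname{Tr}(AC)\,\mathcal E\log n}{n}\Big).$$

In particular, the rates of Theorem 5.1 persist for any larger class of the same form with $\mathcal E=\tilde O(n^{1-\nu}+D)$.

## 6 CONCLUSION

The dimension-independent rates follow from the product structure of the Gaussian transition, approximation of smooth functions of two variables, and boundedness of the integrated denoising loss.

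**Limitations and future work.** We do not claim that $\kappa_0$ or the saturation levels in $r_0$ are optimal. Like the original theorem, ours concerns exact empirical minimization and continuous-time sampling. We do not treat the supplementary $\mathcal W_2$ results of Anonymous (2026).

## A BASIC LEMMAS

### A.1 Proof of Lemma 3.3

We first show that
$$\sum_s\omega(s)^{-\theta}<\infty\qquad\text{for every }\theta>0.\tag{5}$$
For mixed smoothness the sum equals $\prod_i(1-2^{-\theta a_i/a^\dagger})^{-1}$, which is finite because $a_i\asymp i^\eta$. For anisotropic smoothness, take probability weights $\pi_i\propto i^{-(1+\eta)/2}$. Then $\gamma(s)\ge\sum_i\pi_ia_is_i$ and $\pi_ia_i\asymp i^{(\eta-1)/2}$, so the same product argument applies.

In both cases $\sum_is_i\le\gamma(s)/a^\dagger$, so $|J(s)|=2^{\sum_is_i}\le\omega(s)$. Pairing $l_i$ with $-l_i$ shows that $\sum_{l\in J(s)}\psi_l^2=|J(s)|$. By Cauchy–Schwarz, $\|\delta_s\|_\infty\le\omega(s)^{1/2}\|\delta_s\|_2$. For $p<2$, combine this with $\|\delta_s\|_2^2\le\|\delta_s\|_\infty^{2-p}\|\delta_s\|_p^p$. For $p\ge2$, use monotonicity of norms. We obtain the Nikolskii-type bound
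$$\|\delta_s\|_2\le\omega(s)^v\|\delta_s\|_p\le R_\rho\,\omega(s)^{-(a^\dagger-v)}.$$
The blocks are orthogonal, so
$$\|\rho_0-F_N\|_2^2\le R_\rho^2N^{-2(a^\dagger-v)+\theta}\sum_s\omega(s)^{-\theta},\qquad G_N\le\sum_{\omega(s)<N}\omega(s)\le N^{1+\theta}\sum_s\omega(s)^{-\theta}.$$
Now apply (5). The remaining claims hold because every retained block has $\sum_is_i<\log_2N$ and $a_is_i<a^\dagger\log_2N$. ∎

### A.2 The Evolution of the Density Ratio

Write $\bar\partial_i=\sqrt{c_i}\,\partial_{x_i}$. If the forward process starts from $\mu_0$, Gaussian conditioning shows that $X_0$ given $X_t=x$ has the law of
$$X^x=\big(\sqrt{c_{0,i}}\,(u_i+\sqrt{w_i}\,Z_i)\big)_{i\le D},\qquad u_i=\frac{m_t\sqrt{c_{0,i}}\,x_i}{c_{t,i}},\quad w_i=\frac{\sigma_t^2c_i}{c_{t,i}},\tag{6}$$
with independent standard normal $Z_i$. Define $\mathcal P_tg(x)=\mathbb E\,g(X^x)$.

**Lemma A.1.** *Let $t>0$.*

*(a) We have $\tilde\rho_t=\mathcal P_t\tilde\rho_0\in[1/2,3/2]$ and $|\bar\partial_i\tilde\rho_t|\le K_1i^{-1/2-\delta_0}$ for a constant $K_1$.*

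*(b) Every bounded measurable $g$ satisfies*
$$\int\Big((\mathcal P_tg)^2+\sigma_t^2\sum_{i\le D}(\bar\partial_i\mathcal P_tg)^2\Big)d\mu_t\le\|g\|_{L^2(\mu_0)}^2.$$

Part (b) is a form of the reverse local Poincaré inequality (Bakry et al., 2014).

*Proof.* (a) The identity is Bayes' formula. The function $\tilde\rho_0$ is the average of $\rho_0$ over the omitted coordinates, so it inherits the bounds of Assumption 3.2. Both claims now follow from (6), since $\bar\partial_iu_i=m_t\sqrt{c_ic_{0,i}}/c_{t,i}\le\sqrt K$.

(b) Differentiating the Gaussian kernel gives
$$\bar\partial_i\mathcal P_tg=\frac{\bar\partial_iu_i}{\sqrt{w_i}}\,\mathbb E[Z_ig(X^x)],\qquad \sigma_t^2\frac{(\bar\partial_iu_i)^2}{w_i}=\frac{m_t^2c_{0,i}}{c_{t,i}}\le1.$$
The variables $1,Z_1,\dots,Z_D$ are orthonormal. By Bessel's inequality, the integrand is at most $\mathcal P_t(g^2)$, whose $\mu_t$-integral is $\int g^2d\mu_0$. ∎

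## B PROOF OF THEOREM 4.1: APPROXIMATION OF THE SCORE

### B.1 Smooth Functions of Two Variables

Call an error *negligible* if it is $O(n^{-b})$ for every fixed $b$. Say that a function has *cost $S$* on a set if a network approximates it there with negligible uniform error, width and sparsity $\tilde O(S)$, and $L,\log B=\tilde O(1)$. All such bounds below are uniform over coordinates, frequencies and admissible $\rho_0$.

The identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ carries a value through a layer. Hence sizes add, up to logarithmic factors, when we run such networks in parallel, take linear combinations, or compose $\tilde O(1)$ of them. Clipping to an interval is exact and has constant size.

Let $k=\lceil\log n\rceil$ and $M\ge1$. A smooth map with at most two inputs and two outputs is *$M$-regular* if its partial derivatives of order $j$ are bounded by $M^j$ for $1\le j\le k$.

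We use the following case of Schmidt-Hieber (2020, Theorem 5), with dimension $2$, integer smoothness $h$ and radius $1$.

**Proposition B.1.** *Let $h\ge2$, and suppose that $F\in C^h([0,1]^2)$ satisfies*
$$\sum_{|\alpha|<h}\|\partial^\alpha F\|_\infty+\sum_{|\alpha|=h-1}\operatorname{Lip}(\partial^\alpha F)\le1,$$
*with Lipschitz constants taken in the maximum norm. Let $m_0\ge1$ and $N_0\ge(h+1)^2\vee2e^2$ be integers. There is a ReLU network with $8+(m_0+5)(1+\lceil\log_2h\rceil)$ hidden layers, width $6(h+2)N_0$, and at most $141(h+3)^5N_0(m_0+6)$ nonzero parameters, all in $[-1,1]$, whose uniform distance from $F$ is at most*
$$108(5+h^2)N_02^{-m_0}+3^hN_0^{-h/2}.$$

**Lemma B.2.** *If $F$ is $M$-regular on $[0,1]^2$ and $|F|\le M\le n^{O(1)}$, then $F$ and its first partial derivatives have cost $M^2$.*

*Proof.* Take $h=k-1$. For each of these functions, all derivatives of order at most $h$ are bounded by $M^k$. After division by $3k^2M^k=e^{O(k^2)}$, Proposition B.1 applies. Choose $N_0=\lceil(3kM)^2\rceil$ and $m_0=k^3$, and scale the output back. The budgets are as required, and the error is at most
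$$e^{O(k^2)}2^{-k^3}+3k^2Mk^{-(k-1)},$$
which is negligible. ∎

Regularity is checked by the chain rule. Suppose that the derivatives of $F$ and $G$ of each order $1\le i\le j$ are bounded by $M^i$ and $M'^i$, respectively. Then
$$|\partial^\alpha(F\circ G)|\le(2jMM')^j\qquad(|\alpha|=j).\tag{7}$$
Indeed, Faà di Bruno's formula sums over at most $j^j$ set partitions and $2^j$ choices of intermediate coordinates, and each term is at most $M^jM'^j$.

Call a map *tame* if it is $\tilde O(1)$-regular. By (7), a bounded number of compositions preserves tameness. The following maps are tame by direct differentiation: affine maps with coefficients $\tilde O(1)$; multiplication of arguments bounded by $\tilde O(1)$; $e^{-z}$ for $z\ge0$; $1/z$ for $z$ above a positive constant; and $t\mapsto\int_0^t\beta$. By Lemma B.2, multiplication on $[-1,1]^2$ and division on $[-K_1,K_1]\times[1/2,3/2]$ therefore have cost $1$.

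### B.2 The One-Dimensional Factors

Set
$$r=\frac{R_{\rm lin}\sqrt{\log(en)}}{2K},\qquad \Omega=\{x:|x_i|\le r\sqrt{c_i}\text{ for all }i\le D\}.$$
From now on, costs refer to $\Omega\times[0,\overline T]$. For an integer $l$, put
$$g_l(z)=\cos(2\pi l\Phi(z)+\pi/4),\qquad I_{i,l}(x_i,t)=\mathbb E\,g_l(u_i+\sqrt{w_i}\,Z_i).$$

**Lemma B.3.** *The function $\sqrt{c_i}\,x_i/c_{t,i}$ has cost $1$. For $1\le|l|\le n$, the functions $I_{i,l}$ and $\bar\partial_iI_{i,l}$ have cost $l^4$.*

*Proof.* Put $y=x_i/\sqrt{c_i}\in[-r,r]$ and $\lambda_t=c_{t,i}/c_i=1+(\lambda_0-1)m_t^2\in[K^{-1},K]$. Rescale $(y,t)$ affinely to $[0,1]^2$. The functions
$$\frac{\sqrt{c_i}\,x_i}{c_{t,i}}=\frac y{\lambda_t},\qquad u_i=\frac{\sqrt{\lambda_0}\,m_ty}{\lambda_t},\qquad w_i=\frac{1-m_t^2}{\lambda_t}$$
are tame and bounded by $\tilde O(1)$. Lemma B.2 gives the first claim.

Fourier inversion of the Gaussian density gives $|\Phi^{(j)}|\le\mathbb E|Z_1|^{j-1}\le j^j$. By (7), $|g_l^{(j)}|\le(4\pi|l|j^2)^j$ for every $j\ge1$. The function $\Psi(u,w)=\mathbb E\,g_l(u+\sqrt w\,Z_1)$ solves the heat equation $\partial_w\Psi=\frac12\partial_u^2\Psi$. Thus
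$$\partial_u^a\partial_w^b\Psi(u,w)=2^{-b}\,\mathbb E\,g_l^{(a+2b)}(u+\sqrt w\,Z_1),$$
and these derivatives extend continuously to $w=0$. It follows that $\Psi$ is $(16\pi|l|k^2)^2$-regular on $\mathbb R\times[0,\infty)$.

By (7), $I_{i,l}=\Psi(u_i,w_i)$ is $\tilde O(l^2)$-regular on the unit square. It is bounded by $1$, and $\bar\partial_iI_{i,l}$ is $(2r)^{-1}$ times its partial derivative in the first variable. Lemma B.2 gives the second claim. ∎

### B.3 Construction of the Score Network

Let $2\le N\le n$, take $d_{\max}$ from Lemma 3.3, and let $d_{\max}\le D\le n$.

**Step 1: Numerator and denominator.** By independence in (6),
$$\mathcal P_t\psi_l=\prod_{i:\,l_i\ne0}\sqrt2\,I_{i,l_i}.$$
Applying $\bar\partial_i$ either gives zero or replaces $I_{i,l_i}$ by $\bar\partial_iI_{i,l_i}$. The latter is $O(n)$, and we normalize it to lie in $[-1,1]$. Also $|\langle\rho_0,\psi_l\rangle|\le3/2$.

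Hence each of $\mathcal P_tF_N$ and $\bar\partial_i\mathcal P_tF_N$ is a linear combination of at most $G_N\le n^{O(1)}$ products, with coefficients bounded by $n^{O(1)}$. Each product has at most $\log_2N$ factors. Each factor lies in $[-1,1]$ and has cost $N^{4a^\dagger/a_1}$ by Lemma B.3.

Approximate the factors and multiply them one at a time, clipping all factors and partial products to $[-1,1]$. Within a product the errors add, so the total error is negligible. We obtain networks $\phi_0,\dots,\phi_{d_{\max}}$ of total size
$$\tilde O\big(G_NN^{4a^\dagger/a_1}\big)\tag{8}$$
such that $\phi_0-\mathcal P_tF_N$ and $\phi_i-\bar\partial_i\mathcal P_tF_N$ are negligible on $\Omega\times[0,\overline T]$. For $i>d_{\max}$, put $\phi_i=0=\bar\partial_i\mathcal P_tF_N$.

**Step 2: The two branches.** Clip $\phi_0$ to $[1/2,3/2]$ and the other $\phi_i$ to $[-K_1,K_1]$, and call the results $\bar\phi_0,\bar\phi_i$. Lemma A.1(a) gives
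$$\left|\frac{\bar\phi_i}{\bar\phi_0}-\frac{\bar\partial_i\tilde\rho_t}{\tilde\rho_t}\right|\le2|\phi_i-\bar\partial_i\tilde\rho_t|+4K_1i^{-1/2-\delta_0}|\phi_0-\tilde\rho_t|\qquad(1\le i\le D).\tag{9}$$
For $i\le d_{\max}$, let the $i$th gradient output be $2\sqrt{c_i}$ times the division network applied to $(\bar\phi_i,\bar\phi_0)$. For $i\le D$, let the $i$th linear output be $-2\sqrt{c_i}$ times the network for $\sqrt{c_i}\,x_i/c_{t,i}$. The branches have sizes (8) and $\tilde O(D)$, and they define $f^\circ\in\mathcal S$.

**Step 3: The error.** Take $R_{\rm grad}\ge4K_1$. On $\Omega$, each term of (1) lies in the clipping range of its branch, by Lemma A.1(a) and the choice of $r$. The final clipping therefore does not increase the error of either branch.

Put $g=F_N-\tilde\rho_0$. Squaring and summing (9), and using $\sum_ii^{-1-2\delta_0}<\infty$, we get on $\Omega$
$$\|f^\circ-s^*\|_{C^{-1}}^2\lesssim(\mathcal P_tg)^2+\sum_{i\le D}(\bar\partial_i\mathcal P_tg)^2+n^{-1}.$$
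By $\tilde P_t\le\frac32\mu_t$, Lemma A.1(b) and (2), the right side has expectation $O(\|g\|_{L^2(\mu_0)}^2+n^{-1})$. Moreover $\|g\|_{L^2(\mu_0)}\le\|F_N-\rho_0\|_{L^2(\mu)}$, since $g$ is the conditional expectation of $F_N-\rho_0$ given the first $D$ coordinates.

For large $R_{\rm lin}$, Gaussian domination also gives
$$\tilde P_t(\Omega^c)\le3De^{-r^2/(2K)}\le n^{-6},\qquad \mathbb E\|f^\circ-s^*\|_{C^{-1}}^4\lesssim(D\log n)^2.$$
The second bound uses the clipping thresholds, (1) and Lemma A.1(a). By Cauchy–Schwarz, $\Omega^c$ contributes $O(n^{-1})$ to the risk. Hence
$$\mathcal R_{C^{-1}}(f^\circ)\lesssim\|\rho_0-F_N\|_{L^2(\mu)}^2+n^{-1}.\tag{10}$$

**Step 4: Choice of $N$.** Set
$$\nu_0=\frac{2(a^\dagger-v)}{2(a^\dagger-v)+\kappa_0},\qquad \theta=\nu_0-\nu,\qquad N=n^{1/(2(a^\dagger-v)+\kappa_0)}.$$
Then $0<\theta<2(a^\dagger-v)$ and $N\le n$. By Lemma 3.3, the risk (10) is $O(n^{-\nu_0+\theta})=O(n^{-\nu})$, and the size (8) is $\tilde O(N^{\kappa_0+\theta})=\tilde O(n^{1-\nu})$. Finally, $\mathcal R_I\le\mathcal R_{C^{-1}}$ because $c_i\le1$. ∎

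## C PROOF OF THEOREM 5.1: THE ESTIMATION ERROR BOUND

### C.1 Proof of Proposition 5.3

**Step 1: Bounded losses.** Write $\|U\|_{x_0}^2=\mathbb E[\|U\|_A^2\mid X_0=x_0]$, with networks evaluated at $(X_t,t)$. The target $\xi$ is independent of $X_0$, and $\|\xi\|_{x_0}^2=4\operatorname{Tr}(AC)\,\mathbb E\sigma_t^{-2}$. By (2) and the clipping thresholds, there is $1\le V\lesssim\operatorname{Tr}(AC)\log n$ such that
$$0\le\ell_f(x_0)=\|f-\xi\|_{x_0}^2\le V\qquad\text{for all }f\in\mathcal S\text{ and all }x_0.$$
Factoring the difference of squares gives $|\ell_f(x_0)-\ell_g(x_0)|\le2\sqrt V\|f-g\|_{x_0}$ for $f,g\in\mathcal S$. Thus
$$\mathbb E(\ell_f-\ell_g)^2\le8V\big(\mathcal R_A(f)+\mathcal R_A(g)\big).$$

**Step 2: An exponential moment.** Fix $g\in\mathcal S$ and put $\lambda=1/(16V)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, Step 1 and (3) give
$$\mathbb E\,e^{-\lambda(\ell_f-\ell_g)}\le\exp\big(-\tfrac\lambda2\mathcal R_A(f)+\tfrac{3\lambda}2\mathcal R_A(g)\big).$$
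By independence, the variable
$$\Delta(f)=\tfrac12\mathcal R_A(f)-\tfrac32\mathcal R_A(g)-\mathbb P_n(\ell_f-\ell_g)$$
satisfies $\mathbb E_ne^{n\lambda\Delta(f)}\le1$. For every finite $\mathcal S_0\subset\mathcal S$, Jensen's inequality then yields
$$\mathbb E_n\max_{f\in\mathcal S_0}\Delta(f)\le\frac{16V\log|\mathcal S_0|}{n}.$$

**Step 3: Discretization.** Consider one branch, set $W'=W\vee(D+1)$, and pad its hidden layers with zeros to width $W'$. Induction over the layers shows that changing each parameter by at most $\varepsilon$, within $[-B,B]$, changes each output at input $z$ by at most
$$\varepsilon L\big((W'+1)B\big)^L(1+\|z\|_\infty).$$
Group the parameter vectors by their rounding toward zero on the grid $\varepsilon\mathbb Z$. There are at most $[(L(W'+1)^2+1)(2B/\varepsilon+1)]^S$ groups. Choose one network from each nonempty group, and combine the two branches.

Clipping is $1$-Lipschitz and $\operatorname{Tr}A\le n^{O(1)}$. Taking $\log(1/\varepsilon)$ to be a large multiple of $L\log(nLWB)$ therefore gives a set $\mathcal S_0$ with $\log|\mathcal S_0|\lesssim\mathcal E$ and the following property. Every $f\in\mathcal S$ has an $f'\in\mathcal S_0$ with
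$$\|f(x,t)-f'(x,t)\|_A\le n^{-2}(1+\|x\|+t)\qquad\text{for all }x,t.$$
By Step 1, $|\ell_f(x_0)-\ell_{f'}(x_0)|\lesssim V(1+\|x_0\|)/n$. Since $\mathbb E\|X_0\|\lesssim1$, (3) and Step 2 give $\mathbb E_n\Delta(\hat s)\lesssim V\mathcal E/n$.

Finally, $\mathbb P_n(\ell_{\hat s}-\ell_g)\le0$, so $\mathcal R_A(\hat s)\le3\mathcal R_A(g)+2\Delta(\hat s)$. Take expectations and the infimum over $g$. ∎

### C.2 Proof of Lemma 5.2

Projection does not increase total variation, and the ball has diameter $2R_n$. By the triangle inequality,
$$\mathcal W_1(P_0,\hat Q^{\rm proj})\le\mathbb E\|\mathbf X-X_{\underline T}\|+\mathbb E(\|X_{\underline T}\|-R_n)_++2R_n\operatorname{TV}(\tilde P_{\underline T},\hat Q).$$
Since $\rho_0\le3/2$, the square of the first term is $O(\sum_{i>D}c_{0,i}+\underline T)=O(D^{1-2/r_0}+n^{-2})$. Next,
$$\mathbb E\,e^{\|X_{\underline T}\|^2/4}\le\tfrac32\prod_i(1-c_{\underline T,i}/2)^{-1/2}\lesssim1.$$
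As $(z-R)_+\le e^{(z^2-R^2)/4}$ for $R\ge2$, the second term is $O(n^{-1})$ when $K_{\rm proj}\ge2$.

For the third term we use two standard facts.

- *Time reversal* (Haussmann & Pardoux, 1986). Equation (4), with $s^*$ in place of $\hat s$ and initial law $\tilde P_{\overline T}$, has law $\tilde P_{\overline T-u}$ at time $u$.
- *Girsanov's theorem* (Karatzas & Shreve, 1991, Section 3.5), with the chain rule for relative entropy. Consider two SDEs on a finite interval with the same continuous, deterministic, invertible diffusion matrix $\Sigma_u$, locally Lipschitz drifts $b,b'$ of linear growth, and square-integrable initial values. The relative entropy of their terminal laws is at most that of their initial laws plus $\frac12\int\mathbb E\|\Sigma_u^{-1}(b-b')\|^2du$, evaluated along the first process.

The drift conditions hold here. The network $\hat s$ is bounded and Lipschitz. The score $s^*$ is smooth for $t\ge\underline T$ and has linear growth by (1) and Lemma A.1(a). Therefore
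$$\operatorname{KL}(\tilde P_{\underline T}\|\hat Q)\le\operatorname{KL}\big(\tilde P_{\overline T}\|\mathcal N(0,C)\big)+\tfrac14\overline\beta\,\overline T\,\mathcal R_{C^{-1}}(\hat s).$$
By convexity and the Gaussian entropy formula, the initial term is at most
$$\tfrac12\Big(m_{\overline T}^2\,\mathbb E\|X_0\|_{C^{-1}}^2+D\big(\sigma_{\overline T}^2-1-\log\sigma_{\overline T}^2\big)\Big)\lesssim Dm_{\overline T}^2\le n^{-1},$$
provided that $L_T\ge1/\underline\beta$. Pinsker's inequality $2\operatorname{TV}^2\le\operatorname{KL}$ completes the proof. ∎

### C.3 Proof of Each Case

For the budgets of Theorem 4.1, $\mathcal E=\tilde O(n^{1-\nu}+D)$. Proposition 5.3 gives
$$\mathbb E_n\mathcal R_A(\hat s)=\tilde O\big(\operatorname{Tr}(AC)(n^{-\nu}+D/n)\big).$$
For Option 1, $\operatorname{Tr}(AC)\lesssim1$ and $\mathcal R_{C^{-1}}\lesssim D^{2/r_0}\mathcal R_I$; put $b=2/r_0$. For Option 2, $\operatorname{Tr}(AC)=D$; put $b=1$. With $\tau=2/r_0-1$, Lemma 5.2 gives in both cases
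$$\mathbb E_n\mathcal W_1^2(P_0,\hat Q^{\rm proj})=\tilde O\big(D^{-\tau}+D^bn^{-\nu}+D^{b+1}/n\big).$$
Choose
$$D=\lceil n^\zeta\rceil,\qquad \zeta=\min\Big\{\frac{\nu}{\tau+b},\frac1{\tau+b+1}\Big\}.\tag{11}$$
Then $d_{\max}\le D\le n$ for large $n$, and all three terms are $O(n^{-\tau\zeta})$. Finally,
$$\tau\zeta=\begin{cases}\min\Big\{\dfrac{(2-r_0)\nu}{4-r_0},\dfrac{2-r_0}{4}\Big\}&\text{for Option 1},\\[3mm] \min\Big\{\dfrac{(2-r_0)\nu}{2},\dfrac{2-r_0}{2+r_0}\Big\}&\text{for Option 2}.\end{cases}$$
These are the exponents of Theorem 5.1. ∎
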